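\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\Id}{\mathrm{Id}}

\title{Interbank Lending Games with a Common Nonlinear Rate Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interbank lending game of Tong, de Keijzer, Wang and Ventre, lenders divide their budgets among borrowers, and each borrower's rate falls linearly in the fraction of its demand that is covered. We replace the line by any twice continuously differentiable curve with negative slope, common to all borrowers. The game then has no exact potential in general. Let $\eps$ and $\eta$ be the elasticity and the relative curvature of the spread over the deposit rate, on the range where this spread is positive. We prove that every game with a given curve has a unique pure Nash equilibrium if and only if $\eta<\min_{k=1,2,\dots}(k+1)\max\{1,\eps/k\}$ on a dense set. All borrowers then pay the same rate, and computing the equilibrium reduces in linear time to one scalar equation. We also prove that asynchronous best responses converge to a unique equilibrium, in every game and under every fair update order, if and only if $\eta\le\max\{1,\eps\}$. This second condition covers all log-concave curves. Under it, uniformly random updates converge geometrically, with the optimal dependence on the number of lenders when the curvature is bounded.
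\end{abstract}

\section{Introduction}
Banks with spare reserves lend them, usually overnight, to banks that are short. The rates on these loans move inside a corridor whose floor is the central bank's deposit rate, and they fall as funds become more plentiful. A lender that is large enough to move rates must weigh the volume of its loans against their price, at all borrowers at once and subject to a single budget.

Tong, de Keijzer, Wang and Ventre \cite{tong} model this as a game in which each borrower's rate is a linear function of its ratio of supply to demand. Their main result is that the game has a unique pure Nash equilibrium, given by an explicit formula, at which all borrowers pay the same rate. They compute it in time $\mathcal{O}(mn+m\log m)$ for $m$ lenders and $n$ borrowers, and they show that several dynamics converge to it. Their analysis rests on an exact potential, which exists only because the rate is linear.

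The standard theory of the corridor, going back to Poole \cite{poole}, makes the spread over the deposit rate proportional to the probability of a reserve shortfall. This gives a line for uniform liquidity shocks. For Gaussian or logistic shocks it gives an S-shaped curve, which is neither concave nor convex. We therefore ask which curves support the conclusions of \cite{tong}. We give exact answers for uniqueness and for convergence under arbitrary fair update orders, and the two answers are different.

\subsection{Our Contributions}
In Section \ref{sec:prelim}, we let a borrower whose demand is covered to a fraction $x$ pay a spread $p(x)$. Throughout, $p$ is common to all borrowers and twice continuously differentiable, with $p(0)>0$ and $p'<0$. Where $p>0$, put $\eps=-xp'/p$ and $\eta=-xp''/p'$.

In Section \ref{sec:eq}, we prove that all lending games with curve $p$ have a unique pure Nash equilibrium if and only if
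\[
\eta<\min_{k=1,2,\dots}(k+1)\max\{1,\eps/k\}\quad\text{on a dense set}
\]
(Theorem \ref{thm:unique}). We call such curves \emph{regular}. For every regular curve we extend the equilibrium formula and the single market rate of \cite{tong}. The equilibrium is found, in product form, with $\mathcal{O}(m+n)$ operations, $\mathcal{O}(\log m)$ evaluations of $p/p'$, and the solution of one scalar equation. That equation is linear in the original model.

In Section \ref{sec:dyn}, we prove that asynchronous best responses converge to a unique equilibrium, in every game and for every order in which each lender moves infinitely often, if and only if
\[
\eta\le\max\{1,\eps\}
\]
(Corollary \ref{cor:iff}). Step-sizes may vary as long as they are bounded away from zero. For every regular curve that violates this inequality, best responses cycle in some game with two borrowers. When the inequality holds, we also give explicit geometric rates for uniformly random, damped synchronous and continuous-time best responses. For a fixed step-size and bounded curvature, uniformly random updates need $\Theta(m\log(1/\delta))$ steps to reduce the mean squared error by a factor $\delta\le1/m$.

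Two dynamics of \cite{tong} are not extended here. We cover a trajectory of the eager rule only if every lender moves infinitely often along it, and we do not treat pseudo-gradient dynamics.

\subsection{Related Work}
A lending game is a multi-market Cournot game with capacities. For a single market, Novshek \cite{novshek} and Amir \cite{amir} proved existence under the conditions $\eta\le1$ and $\eta\le\eps$, respectively. Our convergence threshold asks that one of the two holds at each point. Uniqueness in a single market is known under biconcavity \cite{ewerhart} and under monotone elasticity \cite{mouche}, which corresponds to $\eta\le1+\eps$. Quartieri \cite{quartieri} studied necessary and sufficient conditions within classes of single-market oligopolies. From this literature we take the device of reducing equilibrium to an equation in the aggregate supply \cite{szidarovszky}.

With several markets, uniqueness is known for concave prices, or equivalently convex delays \cite{orda,bimpikis}, most recently over polymatroid strategy spaces \cite{harks-poly}. Harks \cite{harks-mono} characterised the cost classes that give uniqueness in all atomic splittable congestion games, a much larger family than ours. Polynomial-time algorithms compute exact equilibria for affine prices \cite{harks-timmermans,harks-poly} and approximate equilibria for concave polynomial prices \cite{hajiaghayi}. These algorithms allow market-specific curves and restricted access, which we do not. In exchange, we need no concavity, and our condition on the curve is also necessary.

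When players interact through one scalar aggregate and have monotone best responses, convergence can be derived from best-reply potentials \cite{dubey,jensen}. Here there are $n$ aggregates, coupled by the budgets. For routing on parallel links, Brun et al.\ \cite{brun} analysed sequential best responses for two players and for linear delays, and left general convex delays as a conjecture. Ghosh and Goldberg \cite{ghosh-goldberg} showed that best responses need not converge in asymmetric lottery contests. For the linear curve, geometric rates for random updates follow from the theory of block coordinate descent \cite{richtarik}, applied to the potential.

The closest work on dynamics is by Ghosh \cite{ghosh}. He proves convergence of \emph{continuous-time} best responses in many concave games, including parallel links that differ only in capacity, and he obtains contractions by fixing the multiplier of each budget constraint. Our Lemma \ref{lem:step} also holds this multiplier fixed. Our continuous-time statement overlaps with his results and is included as a by-product; our contribution to the dynamics is in discrete time.

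\section{Preliminaries}\label{sec:prelim}
This section sets up the game, introduces the two classes of curves, and describes best responses.

\subsection{Lending Games}
A \emph{rate curve} is a twice continuously differentiable function $p:[0,\infty)\to\R$ with $p(0)>0$ and $p'<0$. A \emph{lending game} $G=(m,n,\boldsymbol{c},\boldsymbol{d},p)$ has lenders $L=\{1,\dots,m\}$ with budgets $c_i>0$ and borrowers $B=\{1,\dots,n\}$ with demands $d_j>0$. We write
\[
D=\sum_{j\in B}d_j,\qquad \hat c_i=\frac{c_i}{D},\qquad \omega_j=\frac{d_j}{D},\qquad Y=\frac{\sum_{i\in L}c_i}{\min_{j\in B}d_j}.
\]

\textbf{Strategies.} Lender $i$ chooses a vector in $S_i=\{s_i\in\R^n_{\ge0}:\sum_js_{ij}\le c_i\}$, and $\bS=\prod_iS_i$. For a profile $\bs\in\bS$, put
\[
y_{ij}=\frac{s_{ij}}{d_j},\qquad x_j=\sum_{i\in L}y_{ij},\qquad z_{ij}=x_j-y_{ij}.
\]
All three quantities lie in $[0,Y]$.

\textbf{Utility.} Borrower $j$ pays the rate $r_{\min}+p(x_j)$, where $r_{\min}$ is the deposit rate. Lender $i$ maximises its excess income
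\[
u_i(\bs)=\sum_{j\in B}p(x_j)s_{ij}.
\]
The model of \cite{tong} is the case $p(x)=(r_{\max}-r_{\min})(1-x)$.

\subsection{Pure Nash Equilibria and Regular Curves}
A profile is a \emph{pure Nash equilibrium}, or simply an equilibrium, if each $s_i$ maximises $u_i(\cdot,\bs_{-i})$ over $S_i$. An exact potential \cite{monderer} would force the mixed derivative $\partial^2u_i/\partial s_{ij}\partial s_{kj}=(p'(x_j)+y_{ij}p''(x_j))/d_j$ to be symmetric in $i\ne k$. For $m\ge2$, there is thus no exact potential unless $p$ is affine on the feasible range.

Let $b=-p'$ and $q=p/b$. On the interval $I=\{x\ge0:p(x)>0\}$, define
\[
\eps=\frac{x}{q},\qquad \eta=\frac{xp''}{b},\qquad \chi=\frac{\eta}{\max\{1,\eps\}}=\frac{\min\{x,q\}\,p''}{b}.
\]
For integers $k\ge1$, let $\Psi_k(\eps)=(k+1)\max\{1,\eps/k\}$, and let $\Psi=\min_k\Psi_k$.

\begin{definition}
A rate curve is \emph{regular} if $\eta<\Psi(\eps)$ on a dense subset of $I$. It is \emph{strongly regular} if $\eta\le\max\{1,\eps\}$ on $I$, that is, if $\chi\le1$.
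\end{definition}

We have $\Psi(\eps)\ge\max\{2,1+\eps\}$, so strongly regular curves are regular. The following examples locate the two classes.
\begin{itemize}
\item If $p$ is log-concave on $I$, then $\eta\le\eps$, so $p$ is strongly regular. This includes concave curves and exponential, logistic and Gaussian tails.
\item Since $x\eps'/\eps=1+\eps-\eta$, every curve with strictly increasing elasticity is regular. Regularity is weaker than this, because $\Psi(\eps)>1+\eps$ unless $\eps$ is a positive integer.
\item The curve $1/(1+x)$ has $\eps<1$ and $\eta=2x/(1+x)$. It is regular but not strongly regular.
\item The curve $1+e^{-x}$ has $\eps<1$ and $\eta=x$. It is not regular.
\end{itemize}

We use regularity through the functions
\[
M_k(x)=kp(x)-xb(x),\qquad Z_k(x)=x-kq(x)=-M_k(x)/b(x)\qquad(k\ge0).
\]
For $k\ge1$, define the continuous function $H_k$ on $I$ by $H_k=M_k$ where $M_k\ge0$, and $H_k=-Z_k$ where $M_k\le0$.

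\begin{lemma}\label{lem:H}
For each $k\ge1$, the function $H_k$ is strictly decreasing if and only if $\eta<\Psi_k(\eps)$ on a dense subset of $I$. The curve $p$ is regular if and only if every $H_k$ is strictly decreasing.
\end{lemma}
The proof is in Appendix \ref{app:H}. If $H_k$ is strictly decreasing, then for $x<x'$ in $I$,
\begin{align}
M_k(x')\ge0&\ \Longrightarrow\ M_k(x)>M_k(x'),\label{eq:M}\\
Z_k(x)\ge0&\ \Longrightarrow\ Z_k(x')>Z_k(x).\label{eq:Z}
\end{align}
Implication \eqref{eq:Z} also holds trivially for $k=0$.

The marginal utility of $s_{ij}$ is $g(y_{ij},z_{ij})$, where $g(y,z)=p(y+z)-yb(y+z)$. The constraints are linear, so a best response of lender $i$ satisfies the Karush--Kuhn--Tucker (KKT) conditions. These say that there is $\lambda_i\ge0$, equal to zero if the budget is slack, such that $g(y_{ij},z_{ij})\le\lambda_i$ for all $j$, with equality when $y_{ij}>0$. The latter requirement is equivalent to
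\begin{equation}\label{eq:kkt}
y_{ij}\,b(x_j)=\max\{p(x_j)-\lambda_i,0\}\qquad\forall j\in B.
\end{equation}
Utilities need not be concave, so the sufficiency of these conditions requires proof.

\begin{lemma}\label{lem:br}
Suppose that $H_1$ is strictly decreasing.
\begin{enumerate}
\item[(a)] For $z,\lambda\ge0$, the function $y\mapsto y(p(y+z)-\lambda)$ has a unique maximiser $\beta(z,\lambda)$ on $[0,Y]$, and $\beta$ is continuous.
\item[(b)] Against any non-negative amounts lent by the others, lender $i$ has a unique best response, which depends continuously on those amounts. For some $\lambda\ge0$ it satisfies
\[
y_{ij}=\beta(z_{ij},\lambda)\quad\forall j\in B,\qquad \sum_j\omega_jy_{ij}=\min\Big\{\hat c_i,\sum_j\omega_j\beta(z_{ij},0)\Big\}.
\]
\item[(c)] A strategy in $S_i$ that satisfies the KKT conditions is the best response.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:br}.

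\section{Equilibrium Analysis}\label{sec:eq}
We first show that regularity is exactly what uniqueness requires. We then describe the equilibrium and compute it.

\subsection{Uniqueness}
The analysis revolves around the scalar equation
\begin{equation}\label{eq:agg}
x=\sum_{i\in L}\min\{\hat c_i,q(x)\},\qquad x\in I.
\end{equation}

\begin{lemma}\label{lem:reduce}
If $H_1$ is strictly decreasing and $x$ solves \eqref{eq:agg}, then $s_{ij}=\min\{\hat c_i,q(x)\}\,d_j$ is an equilibrium. If $p$ is regular, every equilibrium has this form.
\end{lemma}
\begin{proof}
The stated profile satisfies the KKT conditions with $\lambda_i=b(x)\max\{q(x)-\hat c_i,0\}$, so Lemma \ref{lem:br}(c) gives the first claim.

Now let $p$ be regular, and let $\bs$ be an equilibrium with multipliers $\lambda_i$. Summing \eqref{eq:kkt} over the lenders gives
\begin{equation}\label{eq:maxM}
\max_{J\subseteq L}\Big(M_{|J|}(x_j)-\sum_{i\in J}\lambda_i\Big)=0\qquad\forall j\in B.
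\end{equation}
Suppose that $x_j<x_\ell$, and let $J$ attain the maximum for $\ell$. As $M_0(x_\ell)<0$, the set $J$ is non-empty. Moreover $M_{|J|}(x_\ell)=\sum_{i\in J}\lambda_i\ge0$, so $x_\ell\in I$. By \eqref{eq:M}, $M_{|J|}(x_j)>\sum_{i\in J}\lambda_i$, which contradicts \eqref{eq:maxM}.

Hence all $x_j$ equal one value $x$, and by \eqref{eq:kkt} the ratio $y_{ij}=y_i$ does not depend on $j$. If $p(x)\le0$, then \eqref{eq:kkt} gives $x=0$, which is impossible; so $x\in I$. Finally, $y_i\le q(x)$ with equality if $\lambda_i=0$, and $y_i\le\hat c_i$ with equality if $\lambda_i>0$. Thus $y_i=\min\{\hat c_i,q(x)\}$, and summing gives \eqref{eq:agg}.
\end{proof}

\begin{lemma}\label{lem:root}
If $p$ is regular, then \eqref{eq:agg} has exactly one solution.
\end{lemma}
\begin{proof}
Consider the continuous function
\[
f(x)=x-\sum_{i\in L}\min\{\hat c_i,q(x)\}=\max_{J\subseteq L}\Big(Z_{|J|}(x)-\sum_{i\notin J}\hat c_i\Big).
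\]
We have $f(0)<0$. If $I$ is unbounded, then $f(x)>0$ for $x>\sum_i\hat c_i$. Otherwise $q$ tends to $0$ at the right endpoint of $I$, and $f>0$ near that point. So $f$ has a zero $x\in I$. A maximising set $J$ at any zero $x$ has $Z_{|J|}(x)\ge0$, and then \eqref{eq:Z} gives $f(x')>0$ for all $x'>x$ in $I$.
\end{proof}

\begin{theorem}\label{thm:unique}
For a rate curve $p$, the following are equivalent.
\begin{enumerate}
\item[(i)] The curve $p$ is regular.
\item[(ii)] Every lending game with curve $p$ has exactly one pure Nash equilibrium.
\item[(iii)] Every lending game with curve $p$ has at most one pure Nash equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas \ref{lem:reduce} and \ref{lem:root} show that (i) implies (ii), which implies (iii). Assume (iii). By Lemma \ref{lem:H}, it suffices to show that every $H_k$ is strictly decreasing. We treat $H_1$ first, without using the sufficiency of the KKT conditions. All borrowers in this proof have demand $1$.

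\emph{Step 1: $H_1$ up to its first zero.} Let $R(x)=xp(x)$, so that $R'=M_1$. Let $a\in(0,\infty]$ be the first zero of $M_1$, with $a=\infty$ if there is none. For finite $c\in(0,a]$, take one lender with budget $nc$ and $n$ borrowers. The equilibria are the maximisers of $\sum_jR(y_{1j})$, and a maximiser exists by compactness. By (iii) it is unique, so it is invariant under permuting the borrowers. As $R$ increases strictly on $[0,c]$, the maximiser is $(c,\dots,c)$.

For $n=2$, this gives $R(c-h)+R(c+h)<2R(c)$ whenever $0<h\le c$. So $R$ is strictly concave on $[0,a)$, and $H_1=R'$ is strictly decreasing there. If $a=\infty$, we are done with $H_1$. Otherwise $a\in I$, since $p(a)=ab(a)>0$. Taking $c=a$, we get for every $x\ge0$ and all large $n$
\[
R(x)+(n-1)R\Big(a-\frac{x-a}{n-1}\Big)\le nR(a).
\]
Letting $n\to\infty$ and using $R'(a)=0$ yields $R(x)\le R(a)$.

\emph{Step 2: $H_1$ after its first zero.} Fix $X\in I$ with $X>a$. We claim that for each $z\in[0,X]$ the function $x\mapsto(x-z)p(x)$ has a unique maximiser $\xi(z)$ on $[0,X]$. For $z=X$ this is clear, and $\xi(X)=X$. For $z<X$, all maximisers lie in $(z,X]$. Take one borrower, one lender with budget $X-z$, and, if $z>0$, further lenders whose budgets sum to $z$ and are each below $\min_{[0,X]}q$. The further lenders have positive marginal utility at every profile, so their best response is always to lend everything. The equilibria therefore correspond to the maximisers in question, and the claim follows from (iii).

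By uniqueness and compactness, $\xi$ is continuous, and $\xi(0)=a$ by Step 1. So each $x\in[a,X)$ equals $\xi(z)$ for some $z\in[0,X]$. The first-order condition at this interior maximiser reads $z=Z_1(x)$. Hence $Z_1(x)\ge0$ and $\xi(Z_1(x))=x$ on $[a,X)$. Thus $Z_1$ is continuous, injective and non-negative there, with $Z_1(a)=0$, so it is strictly increasing. As $X$ was arbitrary, $H_1$ is strictly decreasing on $I$.

\emph{Step 3: $k\ge2$.} Suppose that $H_k$ is not strictly decreasing. It is continuous and $H_k'(0)<0$, so it is not injective. Let $H_k(x)=H_k(x')=h$ with $x<x'$.

If $h\ge0$, take two borrowers and $k$ lenders with budget $(x+x')/k$. The profile in which everyone lends $(x/k,x'/k)$ satisfies the KKT conditions with $\lambda_i=h/k$, and so does its mirror image. By Lemma \ref{lem:br}(c), both are equilibria.

If $h<0$, take one borrower, $k$ lenders with budget $\max\{q(x),q(x')\}$, and further lenders whose budgets sum to $-h$ and are each below $\min\{q(x),q(x')\}$. Both $x$ and $x'$ solve \eqref{eq:agg}, so Lemma \ref{lem:reduce} gives two equilibria. Each case contradicts (iii).
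\end{proof}

\subsection{Characterising the Equilibrium}
The lenders that exhaust their budgets can be identified without solving any equation. Put
\[
\phi(\tau)=\sum_{i\in L}\min\{\hat c_i,\tau\},\qquad \bar L=\{i\in L:\hat c_i\le q(\phi(\hat c_i))\},\qquad \bar m=|\bar L|.
\]

\begin{theorem}\label{thm:formula}
Let $p$ be regular. The equation
\begin{equation}\label{eq:scalar}
x=\sum_{i\in\bar L}\hat c_i+(m-\bar m)\,q(x)
\end{equation}
has a unique solution $x^*$ in $I$, and $\bar L=\{i:\hat c_i\le q(x^*)\}$. The unique equilibrium of $G$ is
\begin{equation}\label{eq:sol}
s^*_{ij}=y_i^*d_j,\qquad
y_i^*=\begin{cases}\hat c_i&\text{if }i\in\bar L,\\ q(x^*)&\text{if }i\notin\bar L.\end{cases}
\end{equation}
At this equilibrium, every borrower pays the rate $r_{\min}+p(x^*)$.
\end{theorem}
\begin{proof}
Let $x^*$ be the solution of \eqref{eq:agg}. The continuous function $\tau\mapsto\tau-q(\phi(\tau))$ is negative at $0$, and it is positive for large $\tau$ because $\phi$ is bounded. At any zero $\tau$, the point $\phi(\tau)$ lies in $I$ and solves \eqref{eq:agg}, so $\tau=q(x^*)$. Therefore, for $\tau\ge0$,
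\begin{equation}\label{eq:test}
\tau\le q(\phi(\tau))\iff\tau\le q(x^*).
\end{equation}
This gives the description of $\bar L$ and shows that $x^*$ solves \eqref{eq:scalar}. That equation prescribes a non-negative value for $Z_{m-\bar m}$, so by \eqref{eq:Z} it has no other solution in $I$. The rest follows from Lemma \ref{lem:reduce}.
\end{proof}

For the linear curve, $q(x)=1-x$. Then $q(x^*)=(1-\sum_{i\in\bar L}\hat c_i)/(m-\bar m+1)$, and \eqref{eq:sol} is the formula of \cite{tong}.

\subsection{Algorithm}
By \eqref{eq:test}, membership of $\bar L$ is monotone in the budget, even if $q$ is not monotone. Algorithm \ref{alg} exploits this by a median search, as is customary for continuous knapsack problems \cite{brucker}.

\begin{algorithm}[ht]
\caption{Equilibrium of a lending game with a regular curve.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $G=(m,n,\boldsymbol{c},\boldsymbol{d},p)$
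\ENSURE The vector $\by^*$ with $s^*_{ij}=y^*_id_j$
\STATE Compute $D$ and all $\hat c_i$. Set $A:=L$, $\bar L:=\emptyset$, $C:=0$, $k:=0$.
\WHILE{$A\ne\emptyset$}
\STATE Let $\tau$ be the lower median of $(\hat c_i)_{i\in A}$, and set $x:=C+k\tau+\sum_{i\in A}\min\{\hat c_i,\tau\}$.
\IF{$\tau\le q(x)$}
\STATE Move all $i\in A$ with $\hat c_i\le\tau$ to $\bar L$, and add their values $\hat c_i$ to $C$.
\ELSE
\STATE Delete all $i\in A$ with $\hat c_i\ge\tau$, and add their number to $k$.
\ENDIF
\ENDWHILE
\STATE Solve $x^*=C+kq(x^*)$ in $I$, and output $\by^*$ as in \eqref{eq:sol}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For a regular curve, Algorithm \ref{alg} returns the equilibrium in product form. It uses $\mathcal{O}(m+n)$ arithmetic operations and comparisons, at most $\log_2m+2$ evaluations of $q$, and one solution of \eqref{eq:scalar}. If $q$ is a given affine function, $\mathcal{O}(m+n)$ operations suffice in total.
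\end{theorem}
\begin{proof}
At all times, lenders already moved to $\bar L$ have smaller budgets than those in $A$, and deleted lenders have larger ones. So $x=\phi(\tau)$, and each decision is correct by \eqref{eq:test}. Theorem \ref{thm:formula} then gives correctness. An iteration takes $\mathcal{O}(|A|)$ operations with linear-time selection \cite{blum}, and it removes at least half of $A$. If $q$ is affine, \eqref{eq:scalar} is a linear equation.
\end{proof}

The function $q$ is affine for the linear curve, for $e^{-ax}$ and for $(1+x)^{-a}$, where $a>0$. Listing all individual loans takes $mn$ further multiplications.

\section{Dynamics Analysis}\label{sec:dyn}
We now ask whether the lenders reach $\bs^*$ by best responses. In place of a potential, we use the fact that a lender applies one and the same multiplier to all borrowers. For strongly regular curves, this makes the differences between borrowers die out, however the multipliers change over time. The average over the borrowers then behaves like a single market with a vanishing perturbation.

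\textbf{Best responses.} For regular $p$, let $T_i(\bs)$ be the profile obtained from $\bs$ by replacing $s_i$ with the best response of lender $i$. With $\by_j=(y_{ij})_{i\in L}$, define the vectors
\[
\bv_{j\ell}(\bs)=\by_j-\by_\ell,\qquad \bar\bv(\bs)=\sum_{j\in B}\omega_j\by_j-\by^*.
\]
They are affine in $\bs$. We use the norm $\|\bs\|^2=\sum_j\omega_j|\by_j|_2^2$, for which
\begin{equation}\label{eq:var}
\|\bs-\bs^*\|^2=|\bar\bv|_2^2+\frac12\sum_{j,\ell}\omega_j\omega_\ell|\bv_{j\ell}|_2^2.
\end{equation}
For strongly regular $p$, put
\[
\kappa=\inf\Big\{\frac1{2-\chi(x)}:x\in I,\ x\le2Y\Big\}.
\]
Since $\chi(0)=0$ and $|\chi|\le x|p''|/b$, we have $0<\kappa\le1/2$. For linear and exponential curves, $\kappa=1/2$. If $\chi$ is bounded below on $I$, which is what we mean by \emph{bounded curvature}, then $\kappa$ has a positive lower bound that depends only on $p$. This holds whenever $I$ is bounded or $p$ is convex for large $x$, and so for logistic and Gaussian tails.

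Let $A_i^\theta$ be the linear map on $\R^m$ that replaces $v_i$ by $-\theta\sum_{k\ne i}v_k$ and leaves the other coordinates unchanged. Let $\be_i$ be the $i$-th unit vector.

\begin{lemma}\label{lem:step}
Let $p$ be strongly regular, $\bs\in\bS$ and $i\in L$. There are $\theta_{j\ell},\bar\theta\in[0,1-\kappa]$ and $e\in\R$ such that
\[
\bv_{j\ell}(T_i(\bs))=A_i^{\theta_{j\ell}}\bv_{j\ell}(\bs),\qquad
\bar\bv(T_i(\bs))=A_i^{\bar\theta}\bar\bv(\bs)+e\,\be_i,\qquad
|e|\le\sum_{j,\ell}\omega_j\omega_\ell|z_{ij}-z_{i\ell}|.
\]
\end{lemma}
\begin{proof}
Fix $\lambda\ge0$. We claim that all difference quotients of $\beta(\cdot,\lambda)$ on $[0,Y]$ lie in $[-(1-\kappa),0]$. Suppose that $y=\beta(z,\lambda)\in(0,Y)$, and put $x=y+z\le2Y$. Then $g(y,z)=\lambda\ge0$, so $x\in I$ and $y\le\min\{x,q(x)\}$. Hence $t=yp''(x)/b(x)$ lies between $0$ and $\chi(x)$. We have
\begin{equation}\label{eq:dg}
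\partial_yg=-b(x)(2-t),\qquad\partial_zg=-b(x)(1-t).
\end{equation}
The implicit function theorem gives $\partial_z\beta=-1+1/(2-t)\in[-(1-\kappa),0]$. If $\beta(\cdot,\lambda)$ takes different values at two points, then by continuity it passes from one value to the other on a subinterval in whose interior $0<\beta<Y$. The mean value theorem on that subinterval proves the claim.

By Lemma \ref{lem:br}(b), the new value of $y_{ij}-y_{i\ell}$ is $\beta(z_{ij},\lambda)-\beta(z_{i\ell},\lambda)$, with a common $\lambda$. The first identity follows.

Next let $\psi(z)=\min\{\hat c_i,\beta(z,0)\}$, whose difference quotients also lie in $[-(1-\kappa),0]$. Let $\bar z=\sum_j\omega_jz_{ij}$ and $z^*=x^*-y_i^*$. By Lemma \ref{lem:br}(b), $y_i^*=\psi(z^*)$, and the new value of $\sum_j\omega_jy_{ij}$ is $\psi(\bar z)+e$ with
\[
|e|\le\sum_j\omega_j|\beta(z_{ij},0)-\beta(\bar z,0)|\le\sum_{j,\ell}\omega_j\omega_\ell|z_{ij}-z_{i\ell}|.
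\]
As $\bar z-z^*=\sum_{k\ne i}\bar v_k$, this gives the second identity.
\end{proof}

\subsection{Discrete-Time Dynamics}
\subsubsection{Asynchronous Updates}
An \emph{asynchronous trajectory} starts at any $\bs^0\in\bS$ and satisfies
\[
\bs^{t+1}=(1-\alpha_t)\bs^t+\alpha_tT_{i_t}(\bs^t),\qquad i_t\in L,\quad\alpha_t\in(0,1].
\]
It is \emph{fair} if every lender moves infinitely often and $\inf_t\alpha_t>0$. We cut a fair trajectory into consecutive \emph{rounds}, each ending as soon as every lender has moved in it. The lengths of the rounds need not be bounded.

The next lemma is linear algebra. Given $\alpha\in(0,1]$ and $\kappa\in(0,1/2]$, a \emph{step of $i$} is a map $(1-\alpha')\Id+\alpha'A_i^\theta$ with $\alpha'\in[\alpha,1]$ and $\theta\in[0,1-\kappa]$. Put $\gamma=\alpha\kappa$ and $|\bv|_*=\sum_i|v_i|+|\sum_iv_i|$.

\begin{lemma}\label{lem:contract}
\begin{enumerate}
\item[(a)] No step increases $|\cdot|_*$.
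\item[(b)] Let a finite sequence of steps involve exactly the lenders in $J\ne\emptyset$. It maps any $\bv$ supported on $J$ to a vector of norm at most $(1-\gamma^{|J|})|\bv|_*$.
\item[(c)] Suppose that after each step an error of absolute value at most $e$ is added to the coordinate of the lender that moved. Any finite sequence of such perturbed steps maps $\boldsymbol{0}$ to a vector of norm at most $\Gamma e$, where $\Gamma$ depends only on $m$ and $\gamma$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:contract}. Part (b) is a Doeblin-type estimate of the kind used for consensus dynamics \cite{lorenz}. Part (c) is what allows rounds of unbounded length.

\begin{theorem}\label{thm:fair}
Let $p$ be strongly regular. Every fair trajectory converges to $\bs^*$. If all step-sizes are at least $\alpha$ and $N$ rounds are complete at time $t$, then
\[
\|\bs^t-\bs^*\|\le C\,(N+1)\big(1-(\alpha\kappa)^m\big)^N,
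\]
where $C$ depends only on $G$ and $\alpha$.
\end{theorem}
\begin{proof}
Let $\varrho=1-\gamma^m\ge1/2$ and $\Delta^t=\max_{j,\ell}|\bv_{j\ell}(\bs^t)|_*$. By Lemma \ref{lem:step}, each $\bv_{j\ell}$ undergoes a step of $i_t$ at time $t$. So Lemma \ref{lem:contract}(a,b) gives $\Delta^t\le\varrho^N\Delta^0$ once $N$ rounds are complete.

The vector $\bar\bv$ undergoes a step of $i_t$ followed by an error of size at most $\max_{j,\ell}|z_{i_tj}-z_{i_t\ell}|\le\Delta^t$. We fix the coefficients of these steps at the values they take along the trajectory, so that the effects of the initial vector and of the errors add up. If $a_N$ denotes $|\bar\bv|_*$ at the end of round $N$, then Lemma \ref{lem:contract}(b,c) gives
\[
a_{N+1}\le\varrho\,a_N+\Gamma\varrho^N\Delta^0,\qquad\text{and hence}\qquad a_N\le\varrho^Na_0+N\Gamma\varrho^{N-1}\Delta^0.
\]
During round $N+1$, parts (a) and (c) give $|\bar\bv|_*\le a_N+\Gamma\varrho^N\Delta^0$. The claim follows from \eqref{eq:var} and the compactness of $\bS$.
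\end{proof}

In the randomised dynamics of \cite{tong}, the step-size is constant and each lender is chosen at each time with probability bounded away from zero. Such a trajectory is almost surely fair, so it converges almost surely for every strongly regular curve.

Theorem \ref{thm:fair} fails for every other regular curve. Outside the strongly regular class, a large lender may respond to more lending by lending more. The following lemma shows that many small lenders can amplify this effect, however weak it is.

\begin{lemma}\label{lem:det}
Fix $a\in(0,1/2)$, and let $w=w(N)\in(0,1)$ tend to $1$ as $N\to\infty$. For $m=2N+1$, put $w_1=-a$, $w_2=\dots=w_m=w$, and $A_i=A_i^{w_i/(1+w_i)}$. For all large $N$, there is a product $W$ of the maps $A_i$, in which each of them occurs, with $\det(\Id-W)<0$.
\end{lemma}
The proof is in Appendix \ref{app:det}.

\begin{theorem}\label{thm:cycle}
Let $p$ be regular but not strongly regular. There is a lending game with curve $p$ and two borrowers that has, for every constant step-size $\alpha\in(0,1]$, a fair trajectory that is periodic and not constant.
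\end{theorem}
\begin{proof}
Choose $x\in I$ with $\chi(x)>1$. Then there is $y\in(0,\min\{x,q(x)\})$ with $yp''(x)/b(x)=1+a$ for some $a\in(0,1/2)$. Take two borrowers with demand $1$, a first lender with budget $2y$, and $2N$ lenders with budget $(x-y)/N$. For large $N$, all $\hat c_i$ are below $q(x)$, and they sum to $x$. By Lemma \ref{lem:reduce}, the equilibrium is $s^*_{i1}=s^*_{i2}=\hat c_i$, and all multipliers are positive. The numbers $w_i=1-\hat c_ip''(x)/b(x)$ are as in Lemma \ref{lem:det}. Fix $N$ large enough for that lemma.

We linearise the best responses at $\bs^*$. By \eqref{eq:dg} and $1+w_i>0$, the equation
\[
g(y_{i1},z_{i1})=g(c_i-y_{i1},z_{i2})
\]
defines $y_{i1}$ near $\hat c_i$ as a continuously differentiable function of $(z_{i1},z_{i2})$. The common value of the two sides stays positive, so by Lemma \ref{lem:br}(c) this solution is the best response. Its differential is
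\[
\mathrm{d}y_{i1}=-\mathrm{d}y_{i2}=-\frac{w_i}{1+w_i}\cdot\frac{\mathrm{d}z_{i1}-\mathrm{d}z_{i2}}2.
\]
Let $E\cong\R^m$ be the subspace of perturbations of the form $(v_i,-v_i)_{i\in L}$. The Jacobian of $T_i$ at $\bs^*$ preserves $E$ and acts on it as $A_i$. A product of these Jacobians in which every lender occurs has its range in $E$. So the composition $\Theta$ of the maps $T_i$ in the order given by Lemma \ref{lem:det} satisfies
\[
\det(\Id-\nabla\Theta(\bs^*))=\det(\Id-W)<0.
\]
Now replace each $T_i$ in $\Theta$ by $r$ consecutive moves of $i$ with step-size $\alpha$. These amount to one move with step-size $1-(1-\alpha)^r$, so the determinant remains negative for large $r$.

By Lemma \ref{lem:br}(b), the resulting map $\Theta$ is a continuous self-map of the cube $Q=[0,\max_ic_i]^{2m}$, and $\bs^*$ is an interior point of $Q$. Suppose that $\bs^*$ is its only fixed point. Then the Brouwer degree of $\Id-\Theta$ on the interior of $Q$ is the sign of the determinant above, namely $-1$. On the other hand, the homotopy $\bs-(1-\tau)\Theta(\bs)-\tau\bs^*$, $\tau\in[0,1]$, has no zero on the boundary of $Q$. By homotopy invariance the degree is $+1$, a contradiction.

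Hence $\Theta$ has a fixed point $\bs\ne\bs^*$. Each move of a lender multiplies any excess over its budget by at most $1-\alpha$, so $\bs\in\bS$. Repeating the moves of $\Theta$ from $\bs$ gives a fair periodic trajectory. If it were constant, $\bs$ would be a second equilibrium.
\end{proof}

Theorems \ref{thm:unique}, \ref{thm:fair} and \ref{thm:cycle} together give the second characterisation.

\begin{corollary}\label{cor:iff}
A rate curve $p$ is strongly regular if and only if every lending game with curve $p$ has a unique pure Nash equilibrium and all its fair trajectories converge to it.
\end{corollary}

The rate in Theorem \ref{thm:fair} deteriorates exponentially with $m$. For random orders we do much better, using a quadratic function that decreases on average over the lenders. Let $C_0=336\,m^3/\kappa^2$.

\begin{lemma}\label{lem:lyap}
Let $p$ be strongly regular. There is a convex quadratic function $V$ such that, for all $\bs\in\bS$,
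\[
\|\bs-\bs^*\|^2\le V(\bs)\le C_0\|\bs-\bs^*\|^2
\qquad\text{and}\qquad
\sum_{i\in L}V(T_i(\bs))\le(m-\kappa)V(\bs).
\]
\end{lemma}
\begin{proof}
Let $\mu=(1-\kappa)/(1+\kappa)\in[1/3,1)$. For $\bv\in\R^m$, write $U=\sum_iv_i$ and put $F(\bv)=|\bv|_2^2+\mu U^2$. The convex function $\theta^2+\mu(1-\theta)^2$ equals $\mu$ at both $\theta=0$ and $\theta=1-\kappa$. So for $\theta$ between these values,
\[
F(A_i^\theta\bv)=\sum_{k\ne i}v_k^2+\big(\theta^2+\mu(1-\theta)^2\big)(U-v_i)^2\le\sum_{k\ne i}v_k^2+\mu(U-v_i)^2.
\]
We sum over $i$ and use $1-\mu\ge4\kappa/3$. For any $\theta_1,\dots,\theta_m\in[0,1-\kappa]$, this gives
\begin{equation}\label{eq:F}
\sum_iF(A_i^{\theta_i}\bv)\le(m-1+\mu)|\bv|_2^2+(m-2)\mu U^2\le\Big(m-\frac{4\kappa}3\Big)F(\bv).
\end{equation}

Define $V_0=F(\bar\bv)$ and $V_1=\sum_{j,\ell}\omega_j\omega_\ell F(\bv_{j\ell})$. By Lemma \ref{lem:step} and \eqref{eq:F},
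\[
\sum_iV_1(T_i(\bs))\le\Big(m-\frac{4\kappa}3\Big)V_1(\bs).
\]
The Cauchy--Schwarz inequality gives $(U-v_i)^2\le(1+1/\mu)F(\bv)\le4F(\bv)$. So the error in Lemma \ref{lem:step} satisfies $e^2\le4V_1(\bs)$, and $F(e\,\be_i)\le8V_1(\bs)$. Apply $F(\bv+\bv')\le(1+\sigma)F(\bv)+(1+1/\sigma)F(\bv')$ with $\sigma=\kappa/(3m)$. Together with \eqref{eq:F}, this yields
\begin{align*}
\sum_iV_0(T_i(\bs))&\le(1+\sigma)\Big(m-\frac{4\kappa}3\Big)V_0(\bs)+8m\Big(1+\frac{3m}\kappa\Big)V_1(\bs)\\
&\le(m-\kappa)V_0(\bs)+\frac{28m^2}\kappa V_1(\bs).
\end{align*}
Therefore $V=V_0+(84m^2/\kappa^2)V_1$ satisfies the second claim. The first follows from \eqref{eq:var} and $|\bv|_2^2\le F(\bv)\le2m|\bv|_2^2$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $p$ be strongly regular. If the lenders $i_t$ are chosen independently and uniformly, with a constant step-size $\alpha\in(0,1]$, then
\[
\Big(1-\frac1m\Big)^t\|\bs^0-\bs^*\|^2\le\mathbb{E}\|\bs^t-\bs^*\|^2\le C_0\Big(1-\frac{\alpha\kappa}m\Big)^t\|\bs^0-\bs^*\|^2.
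\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:lyap} and convexity,
\[
\mathbb{E}[V(\bs^{t+1})\mid\bs^t]\le(1-\alpha)V(\bs^t)+\frac\alpha m\sum_iV(T_i(\bs^t))\le\Big(1-\frac{\alpha\kappa}m\Big)V(\bs^t),
\]
which gives the upper bound. For the lower bound, the squared norm is a sum over the lenders, and each lender has not moved by time $t$ with probability $(1-1/m)^t$.
\end{proof}

In particular, let $m\ge2$, and let $\alpha$ and $\kappa$ be bounded away from zero. From any $\bs^0\ne\bs^*$, reducing the mean squared error by a factor $\delta\le1/m$ takes $\Theta(m\log(1/\delta))$ steps, whatever the number of borrowers.

\subsubsection{Synchronous Updates}
Now let all lenders move at once, so that $\bs^{t+1}=\bs^t+\alpha\sum_i(T_i(\bs^t)-\bs^t)$.

\begin{theorem}
If $p$ is strongly regular and $0<\alpha\le1/m$, then synchronous best responses satisfy $\|\bs^t-\bs^*\|^2\le C_0(1-\alpha\kappa)^t\|\bs^0-\bs^*\|^2$.
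\end{theorem}
\begin{proof}
The profile $\bs^{t+1}$ is a convex combination of $\bs^t$ and the profiles $T_i(\bs^t)$. By Lemma \ref{lem:lyap}, $V(\bs^{t+1})\le(1-m\alpha)V(\bs^t)+\alpha(m-\kappa)V(\bs^t)=(1-\alpha\kappa)V(\bs^t)$.
\end{proof}

\subsection{Continuous-Time Dynamics}
The continuous-time dynamics is $\mathrm{d}\bs^t/\mathrm{d}t=\sum_i(T_i(\bs^t)-\bs^t)$. Its right-hand side is continuous and points into the compact convex set $\bS$, so a solution in $\bS$ exists for all $t\ge0$ from every initial profile.

\begin{theorem}
If $p$ is strongly regular, every solution in $\bS$ satisfies $\|\bs^t-\bs^*\|^2\le C_0e^{-\kappa t}\|\bs^0-\bs^*\|^2$.
\end{theorem}
\begin{proof}
By convexity and Lemma \ref{lem:lyap},
\[
\frac{\mathrm{d}V(\bs^t)}{\mathrm{d}t}=\sum_i\nabla V(\bs^t)\cdot(T_i(\bs^t)-\bs^t)\le\sum_i\big(V(T_i(\bs^t))-V(\bs^t)\big)\le-\kappa V(\bs^t).\qedhere
\]
\end{proof}

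\section{Conclusion}
Among smooth rate curves with negative slope that are common to all borrowers, the regular ones are exactly those for which the equilibrium theorem of \cite{tong} holds in every game: there is one equilibrium, it allocates loans in proportion to demand, and it sets one market rate. The strongly regular curves are exactly those for which lenders always find this equilibrium, in whatever fair order they move. Logistic and Gaussian curves belong to both classes.

Two questions remain open. We do not know whether the eager rule, which may starve a lender, converges for all strongly regular curves. Nor do we know the exact class of curves for which uniformly random updates converge, since the cycles of Theorem \ref{thm:cycle} use a specially chosen order.

\appendix

\section{Proof of Lemma \ref{lem:H}}\label{app:H}
\begin{proof}
We have $M_k\ge0$ exactly when $\eps\le k$, and $q'=-1+\eta/\eps$ for $x>0$. Differentiation gives
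\[
M_k'=b\,(\eta-\Psi_k(\eps))\quad\text{where }\eps\le k,\qquad
-Z_k'=\frac k\eps\,(\eta-\Psi_k(\eps))\quad\text{where }\eps\ge k.
\]
Suppose that $\eta<\Psi_k(\eps)$ on a dense set. By continuity, $\eta\le\Psi_k(\eps)$ on $I$. So $H_k$ is strictly decreasing on every interval on which it does not change sign. If $H_k(x)<H_k(x')$ for some $x<x'$, continuity would give a subinterval on which $H_k$ has one sign and ends higher than it starts. Hence $H_k$ is non-increasing. It is constant on no interval, so it is strictly decreasing.

Conversely, a strictly decreasing $H_k$ has at most one zero, and elsewhere $H_k'$ has the sign of $\eta-\Psi_k(\eps)$. By the mean value theorem, the relatively open set $\{\eta<\Psi_k(\eps)\}$ is dense in $I$.

Finally, the minimum defining $\Psi$ is attained, because $\Psi_k\ge k+1$. So $\{\eta<\Psi(\eps)\}$ is the intersection of the sets $\{\eta<\Psi_k(\eps)\}$. By Baire's theorem, it is dense if and only if each of them is.
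\end{proof}

\section{Proof of Lemma \ref{lem:br}}\label{app:br}
\begin{proof}
We first show that, for $z\ge0$,
\begin{equation}\label{eq:cross}
0\le y<y'\ \text{ and }\ g(y',z)\ge0\quad\Longrightarrow\quad g(y,z)>g(y',z).
\end{equation}
Put $x'=y'+z$. The hypothesis gives $x'\in I$ and $Z_1(x')\le z$. By \eqref{eq:Z}, $Z_1(x)\le z$ for all $x\in[z,x']$, so $x-z\le\min\{x,q(x)\}$. Hence $t=(x-z)p''(x)/b(x)$ lies between $0$ and $\chi(x)$. By Lemma \ref{lem:H} with $k=1$, we have $\chi\le2$, with strict inequality on a dense set. So $\partial_yg=-b(x)(2-t)$ is non-positive on $[0,y']$ and negative on a dense subset. This proves \eqref{eq:cross}.

For $\lambda\ge0$, the derivative of $y(p(y+z)-\lambda)$ is $g(y,z)-\lambda$. By \eqref{eq:cross}, it is positive to the left of any point where it is non-negative, and negative to the right of any point where it is non-positive. So the maximiser on $[0,Y]$ is unique, and it is continuous in $(z,\lambda)$ by compactness. This proves (a).

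The same sign pattern shows that a strategy satisfying the KKT conditions has $y_{ij}=\beta(z_{ij},\lambda_i)$ for all $j$. Now consider any strategy in $S_i$ with $y_{ij}=\beta(z_{ij},\lambda)$ for all $j$ and $\lambda(c_i-\sum_js_{ij})=0$. It is the unique maximiser over $S_i$ of
\[
u_i+\lambda\Big(c_i-\sum_js_{ij}\Big)=\lambda c_i+\sum_jd_jy_{ij}\big(p(y_{ij}+z_{ij})-\lambda\big).
\]
This function is at least $u_i$ on $S_i$, with equality at the strategy considered. So that strategy is the unique best response, which proves (c).

For (b), take $\lambda=0$ if $\sum_j\omega_j\beta(z_{ij},0)\le\hat c_i$. Otherwise, since $\beta(z,p(0))=0$, the intermediate value theorem gives $\lambda$ with $\sum_j\omega_j\beta(z_{ij},\lambda)=\hat c_i$. In both cases the previous paragraph applies. Continuity again follows from uniqueness and compactness.
\end{proof}

\section{Proof of Lemma \ref{lem:contract}}\label{app:contract}
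\begin{proof}
Add a coordinate $v_0=-\sum_{i\in L}v_i$. The extended vector sums to zero, and its $\ell_1$-norm is $|\bv|_*$. A step of $i$ changes only two coordinates, according to
\[
\begin{pmatrix}v_0\\v_i\end{pmatrix}\mapsto
\begin{pmatrix}1-\alpha'\theta&\alpha'(1-\theta)\\ \alpha'\theta&1-\alpha'(1-\theta)\end{pmatrix}
\begin{pmatrix}v_0\\v_i\end{pmatrix}.
\]
This matrix is non-negative with column sums $1$, which proves (a). Both entries of its first row are at least $\gamma$.

For (b), list $J$ as $i_1,\dots,i_k$ in the order of their last steps, and let $J_r=\{0,i_{r+1},\dots,i_k\}$. Place a unit mass on any coordinate in $J_0$ and apply the matrices. After the last step of $i_{r-1}$ (or from the start, if $r=1$), all steps act within $J_{r-1}$ and preserve its mass. The last step of $i_r$ leaves at least a fraction $\gamma$ of this mass in $J_r$. So at the end, coordinate $0$ holds mass at least $\gamma^k$.

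Thus every entry in row $0$ of the product, restricted to $J_0$, is at least $\gamma^k$. Subtracting $\gamma^k$ from these entries does not change the action on vectors that sum to zero. It leaves a non-negative matrix with column sums $1-\gamma^k$, which proves (b).

For (c), we show by induction on $k$ that sequences involving at most $k$ lenders give norm at most $\Gamma_ke$, where $\Gamma_0=0$ and $\Gamma_k=2(\Gamma_{k-1}+2)/\gamma^k$. As $\Gamma_k\ge\Gamma_{k-1}$, we may assume that the set $J$ of lenders involved has exactly $k$ elements. Cut the sequence into consecutive shortest blocks involving all of $J$, followed by a remainder that involves fewer lenders.

A block without its last step involves $k-1$ lenders, and a single error has norm at most $2e$. So each block, and also the remainder, maps $\boldsymbol{0}$ to a vector supported on $J$ of norm at most $(\Gamma_{k-1}+2)e$. By linearity, the final vector is the sum of these vectors, each transported by the later unperturbed steps. By (a) and (b), its norm is at most
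\[
(\Gamma_{k-1}+2)\,e\,\Big(1+\sum_{r\ge0}(1-\gamma^k)^r\Big)\le\Gamma_ke.
\]
Take $\Gamma=\Gamma_m$.
\end{proof}

\section{Proof of Lemma \ref{lem:det}}\label{app:det}
\begin{proof}
Let $\mathcal{W}$ be the set of finite products of the maps $A_i$, including the empty product. Note that $\bv'=A_i\bv$ if and only if $\bv'$ agrees with $\bv$ outside coordinate $i$ and
\begin{equation}\label{eq:Ai}
v_i'=-w_i\sum_{k\in L}v_k'.
\end{equation}

\emph{Step 1: some $W_0\in\mathcal{W}$ has an eigenvalue of modulus greater than $1$.} Consider the equation
\begin{equation}\label{eq:char}
(1-a+a\nu)\,\varrho^N=\nu,\qquad\text{where }\varrho=1+w(1-\nu^2),
\end{equation}
in the complex variable $\nu$. Substitute $\nu=-1+\zeta/N$. As $N\to\infty$, the left side minus the right side converges, locally uniformly in $\zeta$, to $(1-2a)e^{2\zeta}+1$. This limit has a zero with real part $-\frac12\ln(1-2a)>0$. By Hurwitz's theorem, \eqref{eq:char} has solutions $\zeta_N$ converging to that zero. Since $|\nu|^2=1-2\operatorname{Re}\zeta_N/N+\mathcal{O}(N^{-2})$, for large $N$ we obtain a solution with $0<|\nu|<1$. Then also $\varrho\ne0$.

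Split the lenders $2,\dots,m$ into two ordered groups of size $N$. In phase $t\in\mathbb{Z}$, lender $1$ moves first, followed by the first group if $t$ is even and by the second group if $t$ is odd. Number the moves of a phase $k=0,\dots,N$, and attach to move $k$ of phase $t$ the label $U_{t,k}=\nu^{-t}\varrho^{-k}$. After each move, define $\bv\in\mathbb{C}^m$ by letting $v_i$ be $-w_i$ times the label of the latest move of $i$. By \eqref{eq:char},
\begin{align*}
U_{t,k}-U_{t,k-1}&=-w\,(U_{t,k}-U_{t-2,k})\qquad(1\le k\le N),\\
U_{t,0}-U_{t-1,N}&=a\,(U_{t,0}-U_{t-1,0}).
\end{align*}
The left sides are the changes in the current label, and the right sides are the changes in $\sum_iv_i$. So the difference between the current label and $\sum_iv_i$ is constant. It is also multiplied by $\nu^{-2}\ne1$ every two phases, so it is zero. By \eqref{eq:Ai}, each move of a lender $i$ therefore applies $A_i$ to $\bv$. The product $W_0$ for two consecutive phases multiplies the non-zero vector $\bv$ by $\nu^{-2}$, as required.

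\emph{Step 2: the only subspaces of $\R^m$ invariant under all $A_i$ are $\{\boldsymbol{0}\}$ and $\R^m$.} If $\bv$ is fixed by every $A_i$, summing \eqref{eq:Ai} gives $(1-a+2Nw)\sum_iv_i=0$, and then $\bv=\boldsymbol{0}$. So a non-zero invariant subspace contains a non-zero vector $A_i\bv-\bv$, which is a multiple of $\be_i$. For $k\ne i$, the vector $A_k\be_i-\be_i$ is a non-zero multiple of $\be_k$, because $w_k\ne0$. Hence the subspace is $\R^m$.

\emph{Step 3: a limit of rank one.} Let $\boldsymbol{\pi}$ have $\pi_1=1$ and $\pi_i=-w/(1+2Nw)$ for $i\ge2$. By \eqref{eq:Ai}, it is fixed by $A_2,\dots,A_m$. Let $R=A_m\cdots A_2$. For any $\bv$, the vector $\bv-v_1\boldsymbol{\pi}$ is supported on $\{2,\dots,m\}$. Since $0<w/(1+w)<1/2$, Lemma \ref{lem:contract}(b) applies with $\alpha=1$ and $\kappa=1/2$. It shows that $R^r\to P$ as $r\to\infty$, where $P\bv=v_1\boldsymbol{\pi}$.

\emph{Step 4: the determinant.} By Step 2, the vectors $W_2\boldsymbol{\pi}$ with $W_2\in\mathcal{W}$ span $\R^m$. The functionals $\bv\mapsto(W_1\bv)_1$ with $W_1\in\mathcal{W}$ span the dual space, since their common kernel is an invariant subspace that does not contain $\be_1$. The powers of $W_0$ are unbounded, so $(W_1W_0^tW_2\boldsymbol{\pi})_1$ is unbounded in $t$ for some $W_1$ and $W_2$. In particular, there is $W'\in\mathcal{W}$ for which $h=(W'\boldsymbol{\pi})_1$ satisfies $|h|>1$. As $h\ne1$, the map $A_1$ occurs in $W'$.

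The map $PW'$ has rank one and eigenvalue $h$, so $\det(\Id-(PW')^2)=1-h^2<0$. By continuity, $W=(R^rW')^2$ satisfies $\det(\Id-W)<0$ for large $r$, and every $A_i$ occurs in it.
\end{proof}

\end{document}
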